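\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newcommand{\ld}[1]{\mathrm{depth}_{#1}}
\newcommand{\F}{\mathbb F}
\newcommand{\nn}{\mathbb N}

\begin{document}

\title{On the Significance Needed for Logical Depth\\ to Fall at Every Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logical depth of a string at significance $b$ is the least running time of a program for it that cannot be compressed by more than $b$ bits. Antunes, Souto and Vit\'anyi stated that there are strings of consecutive lengths whose depth falls from incomputably large to computable when $b$ increases by 1. We determine the increase that is needed if the fall is to occur at all large lengths $n$. A computable increase $\delta(n)$ permits a fall from eventually above every computable function to below a computable function if and only if $\sum 2^{-\delta(n)}$ converges. Thus one bit does not suffice. With $\log n+(1-\varepsilon)\log\log n$ bits even a fall from superpolynomial to polynomial is impossible. For every polynomial bound there are infinitely many lengths at which every string that meets the bound still meets a larger polynomial bound after the significance is lowered by this amount. With $\log n+(1+\varepsilon)\log\log n$ bits the depth can fall, at all large lengths, from above the Busy Beaver function to $O(n\log n)$. The results hold for every optimal prefix machine with the usual $O(d\log d)$ simulation of $d$ steps, and use no unproved hypothesis.
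\end{abstract}

\section{Introduction}

Logical depth measures the time it takes to produce a string from a program with little redundancy. The significance level says how much redundancy is tolerated. As it grows, faster programs become admissible and the depth falls, until a program that merely copies the string is admitted.

For particular strings this fall is very steep. We ask whether such strings exist at every length. The obstacle lies in the length itself. Suppose that fast programs rarely print anything of length $n$, and that a somewhat slower program can find $n$ from a few bits. Then all strings of length $n$ gain from the extra time, however they were chosen. The question is how many bits they gain, and how much extra time this takes.

\subsection{Related Work}
Logical depth is due to Bennett \cite{ben88}; see also \cite{LiVi}, Section 7.7. Theorem 3 of Antunes, Souto and Vit\'anyi \cite{asv13} states that there are strings $x_1,x_2,\ldots$ with $|x_{j+1}|=|x_j|+1$, and integers $b_j$, such that $\ld{b_j}(x_j)$ rises faster than any computable function while $\ld{b_j+1}(x_j)$ is computable. A similar statement is in \cite{astv13}. The journal version \cite{asv17}, amended in \cite{vi19}, concerns only the largest difference between the depths at consecutive significance levels. It does not ask that the smaller depth be computable.

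Antunes, Bauwens, Souto and Teixeira \cite{abst} relate depth to sophistication. Their Lemma 5 constructs, for a plain complexity variant of depth, nearly incompressible strings of Busy Beaver depth. Our examples adapt that construction. The possible graphs of depth are known when time is measured on the Busy Beaver scale and errors of $O(\log n)$ are allowed in both coordinates; see \cite{vs17}. The phenomena below lie within these errors. Series conditions like ours occur in Andreev's comparison of Busy Beaver functions \cite{an17}.

Our polynomial bound needs an efficient way to single out an improbable output of a probabilistic algorithm. Lu, Oliveira, Ren and Santhanam \cite{lors} study this task and solve restricted cases of it unconditionally. We follow the iteration that Chen, Lu, Oliveira, Ren and Santhanam \cite{clors} built on \cite{ct21} to construct primes. Their theorem applies to properties decidable in deterministic polynomial time. Being improbable is not known to be such a property, so we prove what we need in full.

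\subsection{Results}
Consider the statement that, for all strings $x$ of length $n$ and all $b\geq0$,
\begin{equation}\label{eq.main}
\ld{b+\delta(n)}(x)\leq t(n)\quad\Longrightarrow\quad \ld{b}(x)\leq t'(n).
\end{equation}
Let $\delta$ be computable. If $\sum2^{-\delta(n)}$ diverges, then for every computable $t$ there is a computable $t'$ such that \eqref{eq.main} holds for infinitely many $n$. If the series converges, then for some computable $t$ it fails for all large $n$, even when $t'$ is the Busy Beaver function (Theorem~\ref{theo.series}). Hence Theorem 3 of \cite{asv13} is false if ``rises faster'' means ``eventually exceeds'' (Corollary~\ref{cor.false}). We do not contradict the weaker reading, in which the fall need only occur at infinitely many lengths.

The main result is Theorem~\ref{theo.poly}. For large $n$ put
\begin{align*}
\delta^-(n)&=\lfloor\log n+\log\log n-5\log\log\log n\rfloor,\\
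\delta^+(n)&=\lceil\log n+\log\log n+2\log\log\log n\rceil.
\end{align*}
For $\delta=\delta^-$ and every polynomial $t$, statement \eqref{eq.main} holds for infinitely many $n$ with a {\em polynomial} $t'$. For $\delta=\delta^+$ it fails for all large $n$, with some $t(n)=O(n\log n)$ and $t'$ the Busy Beaver function. So the height from which depth can fall to polynomial at every length changes from polynomial to Busy Beaver within $O(\log\log\log n)$ bits of significance.

Section~\ref{sect.prel} fixes notation. Section~\ref{sect.versions} shows that a rare length which is easy to find yields \eqref{eq.main}. Section~\ref{sect.graph} proves the series test. Section~\ref{sect.rare} finds rare lengths in polynomial time, and Section~\ref{sect.poly} deduces the main result.

\section{Preliminaries}\label{sect.prel}
Strings are binary, $|x|$ is the length of $x$, and logarithms are to base 2.

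\subsection{Computability}
A prefix Turing machine reads its program from a one-way input tape. If this tape holds fair coin flips, the machine is a {\em probabilistic algorithm}. As in \cite{asv13} we fix a reference prefix machine $U$ with the following property. For every prefix machine $T$ there is a string $i_T$ such that $U(i_Tp)=T(p)$, and $d$ steps of $T$ cost $O(d\log d)$ steps of $U$, with a constant depending on $T$. We write $U^d(p)=x$ if $U$ halts on $p$ with output $x$ within $d$ steps. The {\em Busy Beaver function} $BB(n)$ is the largest running time of a halting program of length at most $n$. It eventually exceeds every computable function.

\subsection{Kolmogorov Complexity}
Let $K(x)=\min\{|p|:U(p)=x\}$, and
\[
Q(x)=\sum_{U(p)=x}2^{-|p|},\qquad Q^d(x)=\sum_{U^d(p)=x}2^{-|p|}.
\]
The rational number $Q^d(x)$ is computable from $d$ and $x$. A {\em semimeasure} is a nonnegative function with sum at most 1. We use the Coding Theorem (\cite{LiVi}, Theorem 4.3.3): $K(x)=-\log Q(x)+O(1)$, and every lower semicomputable semimeasure is $O(Q(x))$.

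For a time bound $t$, the probability of a fast output of length $n$ is
\[
\mu_t(n)=\sum_{|x|=n}Q^{t(n)}(x).
\]
Clearly $\sum_n\mu_t(n)\leq1$.

\subsection{List Decoding}\label{sect.sudan}
We use Sudan's theorem \cite{su97} in the following form (see also \cite{stv}). Let a set of at most $E$ points of $\F_q^2$ be given, and let $I>\sqrt{2\Delta E}$ with $\Delta\geq1$. Then at most $2E/I$ polynomials of degree at most $\Delta$ pass through $I$ or more of the points. They can be listed in deterministic time polynomial in $q$.

\section{The Two Versions of Depth at a Rare Length}\label{sect.versions}

\begin{definition}\rm
The {\em logical depth} of $x$ at significance $b\geq0$ is
\[
\ld{b}(x)=\min\{d:\ U^d(p)=x\mbox{ for some $p$ with }|p|\leq K(p)+b\},
\]
where the minimum of the empty set is $\infty$.
\end{definition}
This is version 2 of \cite{asv13}. It is nonincreasing in $b$. It is finite once $b$ exceeds a constant, because $K(U(p))\leq K(p)+O(1)$. Version 1 is the least $d$ with $Q^d(x)\geq2^{-b}Q(x)$. The first lemma is Bennett's comparison of the versions (\cite{ben88}, Lemma 3; compare Remark 2 of \cite{asv13}). For a computable time bound it loses only a constant.

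\begin{lemma}\label{lem.versions}
For every computable $t$ there is a constant $c_1\geq1$ such that, for all $x,b,d$:

(i) if $Q^d(x)\geq2^{-b+c_1}Q(x)$, then $\ld{b}(x)\leq d$;

(ii) if $\ld{b}(x)\leq t(|x|)$, then $Q^{t(|x|)}(x)\geq2^{-b-c_1}Q(x)$.
\end{lemma}
\begin{proof}
(i) The function $x\mapsto\sum_{U(p)=x}2^{-K(p)}$ is a lower semicomputable semimeasure, so it is at most $2^{c_1}Q(x)$. If every $p$ with $U^d(p)=x$ had $K(p)<|p|-b$, then its value would exceed $2^bQ^d(x)\geq2^{c_1}Q(x)$.

(ii) Give $p$ the weight $2^{-|p|}Q(x)/Q^{t(|x|)}(x)$ if $U^{t(|x|)}(p)=x$, and weight 0 if there is no such $x$. This is a lower semicomputable semimeasure. A program $p$ that witnesses $\ld{b}(x)\leq t(|x|)$ therefore satisfies $|p|-b\leq K(p)\leq|p|+\log(Q^{t(|x|)}(x)/Q(x))+c_1$.
\end{proof}

The next lemma is in the spirit of Bennett's slow growth law \cite{ben88}, but compares two finite time bounds.

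\begin{lemma}\label{lem.rare}
Let $t$ be computable, and let $A$ be a probabilistic algorithm whose outputs are triples $(n,t(n),R)$ with $n,R\geq1$. There is a constant $c$ for which the following holds. Suppose that $A$ outputs $(n,t(n),R)$ within $d$ steps with probability at least $\nu$, that $\mu_t(n)\leq1/R$, and that $\delta$ is an integer with $0\leq\delta\leq\log(\nu R)-c$. Put $d'=(d+n+t(n)+R)^c$. Then, for all $x$ of length $n$ and all $b\geq0$,
\[
\ld{b+\delta}(x)\leq t(n)\quad\Longrightarrow\quad\ld{b}(x)\leq d'.
\]
Moreover, $\ld{\delta}(x)>t(n)$.
\end{lemma}
\begin{proof}
Let $T$ run $A$ to obtain $(n,t(n),R)$. It then makes up to $R$ trials, each of which simulates $U$ for $t(n)$ steps on fresh random bits. It prints the result of the first trial that halts with an output of length $n$. The probability that $T$ prints $x$, in time polynomial in $d+n+t(n)+R$, is at least
\[
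\nu\,Q^{t(n)}(x)\sum_{i=0}^{R-1}(1-\mu_t(n))^i\geq\nu\,Q^{t(n)}(x)\sum_{i=0}^{R-1}\Bigl(1-\frac iR\Bigr)\geq\frac{\nu R}2\,Q^{t(n)}(x).
\]
Take $c\geq|i_T|+1+2c_1$, and large enough that $U$ simulates these runs within $d'$ steps. Then
\begin{equation}\label{eq.boost}
Q^{d'}(x)\geq2^{\delta+2c_1}Q^{t(n)}(x).
\end{equation}
If $\ld{b+\delta}(x)\leq t(n)$, then Lemma~\ref{lem.versions}(ii) and \eqref{eq.boost} give $Q^{d'}(x)\geq2^{-b+c_1}Q(x)$. Now Lemma~\ref{lem.versions}(i) applies. For $b=0$ the last inequality is impossible, which proves the final assertion.
\end{proof}

\section{The Graph of Logical Depth at Every Length}\label{sect.graph}

One sequence of strings serves for all our examples.

\begin{lemma}\label{lem.deep}
There are strings $x_n$ with $|x_n|=n$ such that, for every fixed $b$ and all large $n$, we have $K(x_n)>n$ and $\ld{b}(x_n)>BB(n)$.
\end{lemma}
\begin{proof}
Let $x(n,d)$ be the first string of length $n$ that minimizes $Q^d$, and let $x_n=x(n,BB(n))$. The numbers $\omega_n=\sum_{|y|=n}Q(y)$ tend to 0, and $Q^{BB(n)}(x_n)\leq2^{-n}\omega_n$. A program of length at most $n$ for $x_n$ would contribute at least $2^{-n}$ to the left side. Hence $K(x_n)>n$ for large $n$.

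Next, $K(n,BB(n))\leq n+O(1)$. Indeed, let $p$ attain $BB(n)$. From $p1^{n-|p|}0$ a prefix machine obtains both numbers, by simulating $U$ and then reading up to the next 0.

For every pair $(n,d)$, distribute the weight $2^{-K(n,d)}$ over the programs $p$ with $U^d(p)=x(n,d)$, if there are any, in proportion to $2^{-|p|}$. The total weights form a lower semicomputable semimeasure. So $U^{BB(n)}(p)=x_n$ implies
\[
K(p)\leq|p|+K(n,BB(n))+\log Q^{BB(n)}(x_n)+O(1)\leq|p|+\log\omega_n+O(1).
\]
This is less than $|p|-b$ for large $n$.
\end{proof}

\begin{theorem}\label{theo.series}
Let $\delta:\nn\to\nn$ be computable.

(i) If $\sum2^{-\delta(n)}=\infty$, then for every computable $t$ there is a computable $t'$ such that, for infinitely many $n$, implication \eqref{eq.main} holds for all $x$ of length $n$ and all $b\geq0$.

(ii) If $\sum2^{-\delta(n)}<\infty$, then there are a constant $b$, a computable $t$, and strings $x_n$ of length $n$ such that, for all large $n$,
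\[
BB(n)<\ld{b}(x_n)<\infty\quad\mbox{and}\quad\ld{b+\delta(n)}(x_n)\leq t(n).
\]
\end{theorem}
\begin{proof}
(i) Since $\sum\mu_t(n)\leq1$, for every $k\geq1$ there are infinitely many $n$ with $\mu_t(n)\leq2^{-\delta(n)-2k}$. Let $n_0=0$, and let $n_k$ be the least such $n$ above $n_{k-1}$. This sequence is computable. Let $A$ choose $k$ with probability $\nu=2^{-k}$ and output $(n_k,t(n_k),R)$ with $R=2^{\delta(n_k)+2k}$. Then $\log(\nu R)=\delta(n_k)+k$, so Lemma~\ref{lem.rare} applies for all large $k$. Its bound $d'$ is computable from $k$. Let $t'(n_k)$ be this bound, and let $t'$ vanish outside the decidable set $\{n_1,n_2,\ldots\}$.

(ii) By the Kraft--Chaitin theorem there is a computable prefix code $w_1,w_2,\ldots$ with $|w_n|=\delta(n)+O(1)$. Let $T$ read $w_n$ and then copy the next $n$ bits. Let $t(n)$ be the largest running time of $U$ on $i_Tw_nx$ over all $x$ of length $n$. Take $x_n$ from Lemma~\ref{lem.deep}. The program $p=i_Tw_nx_n$ has length $n+\delta(n)+O(1)$, and $K(p)\geq K(x_n)-O(1)\geq n-O(1)$. So every large enough constant $b$ will do.
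\end{proof}

\begin{corollary}\label{cor.false}\rm
Let $|x_{j+1}|=|x_j|+1$ and $b_j\geq0$ for all $j$. If $\ld{b_j+1}(x_j)$ is bounded by a computable function of $j$, then some computable function bounds $\ld{b_j}(x_j)$ for infinitely many $j$. The same holds with the increment 1 replaced by $\lfloor\log n\rfloor+\lfloor\log\log n\rfloor$, where $n=|x_j|\geq2$.
\end{corollary}

\section{Finding a Rare Length in Polynomial Time}\label{sect.rare}

The lengths $n_k$ above were found by running all fast programs, which takes exponential time. Sampling finds rare lengths quickly, but different runs find different ones, and Lemma~\ref{lem.rare} needs a single length that is found with substantial probability. This section provides one. Throughout, $a\geq1$ is a fixed integer and $\mu=\mu_t$ with $t(n)=n^a$. Constants may depend on $a$.

\subsection{Learning a Polynomial}
We attach a few generators to a polynomial, in such a way that the polynomial can be learned if none of them looks random. The use of consecutive values comes from \cite{tzs,su05}, and the decoding along random lines from \cite{stv}. A learnable form of the generator of \cite{su05} is given in \cite{clors}. The construction below is a short substitute that avoids the discrete logarithms needed there.

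Let $M$ be large, let $k^2\leq M$, let $q$ be the least prime above $M^{20}$, and let $\F=\F_q$. Elements of $\F$ are written with $l=\lceil\log q\rceil$ bits, and $\langle\cdot,\cdot\rangle$ is the inner product of bit strings modulo 2. For $s\in\F^k$, the point $s[j\to u]$ is $s$ with its $j$th coordinate replaced by $u$. The $j$th unit vector is $e_j$.

Let $L_0,\ldots,L_{M^2-1}$ be the Lagrange basis polynomials for the nodes $0,\ldots,M^2-1$. Define maps $\gamma_j:\F^{k-j+1}\to\F^{k-j+1}$ by $\gamma_k(s_k)=s_k$ and
\[
\gamma_j(s_j,\ldots,s_k)=\sum_{0\leq u,w<M}L_{uM+w}(s_j)\cdot\bigl(u,\ \gamma_{j+1}(s_{j+1}+w,s_{j+2},\ldots,s_k)\bigr).
\]
They have degree less than $M^2$ in each variable. They can be evaluated in time polynomial in $M$, by computing the $M$ vectors $\gamma_j(s_j+w,s_{j+1},\ldots,s_k)$, $0\leq w<M$, for $j=k,k-1,\ldots$ in turn. They can also be evaluated in space $O(k\log q)$, by following the recursion for one coordinate at a time.

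Let $P:\F^k\to\F$ have degree less than $M$ in each variable, and put
\[
P_j(s)=P(s_1,\ldots,s_{j-1},\gamma_j(s_j,\ldots,s_k)).
\]
Then $P_k=P$, the total degree of $P_j$ is less than $k^2M^3\leq M^4$, and $P_{j+1}$ has degree less than $M$ in $s_j$. For $j<k$ and $0\leq u,w<M$,
\begin{equation}\label{eq.fold}
P_j(s[j\to uM+w])=P_{j+1}(s[j\to u]+we_{j+1}).
\end{equation}
The {\em generators} of $P$ are the $k$ random $M$-bit strings
\[
G_j=\bigl(\langle P_j(s+we_j),r\rangle\bigr)_{w=0}^{M-1},
\]
where the {\em seed} $(s,r)$ is uniform in $\F^k\times\{0,1\}^l$. A circuit {\em detects} $G_j$ if its acceptance probability on a uniform string exceeds that on $G_j$ by at least $1/M$.

\begin{lemma}\label{lem.learn}
There is a probabilistic polynomial-time algorithm which receives $1^M$, $k$, a list of at most $M$ circuits, and an oracle for $P$, and has the following property. If each $G_j$ is detected by some circuit in the list, then with probability at least $1-1/M$ the algorithm outputs a circuit, without oracle gates, that computes $P$ everywhere.
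\end{lemma}
\begin{proof}
(Prediction) This step combines the arguments of \cite{yao} and \cite{gl}. Fix $j$. For a circuit $D$, an index $0\leq i<M$, and bits $\rho_0,\ldots,\rho_{M-1}$, define
\[
\pi(y,r)=\rho_i\oplus D(\langle y_i,r\rangle,\ldots,\langle y_1,r\rangle,\rho_i,\ldots,\rho_{M-1}),\qquad y\in\F^M.
\]
Put $\theta=1/(2M^2)$ and
\[
\Lambda(y)=\{v\in\F:\ \Pr\nolimits_r[\pi(y,r)=\langle v,r\rangle]\geq1/2+\theta\}.
\]
By Parseval's identity $|\Lambda(y)|\leq M^4$. Exhaustive search computes $\Lambda(y)$ in polynomial time. Write $y(s)=(P_j(s-e_j),\ldots,P_j(s-Me_j))$. The {\em quality} of $(D,i,\rho)$ is the fraction of $s$ with $P_j(s)\in\Lambda(y(s))$.

Suppose $D$ detects $G_j$. Let $p_i$ be its acceptance probability on the first $i$ bits of $G_j$ followed by uniform bits. Since $s-ie_j$ is uniform,
\[
\Pr\nolimits_{s,r,\rho}[\pi(y(s),r)=\langle P_j(s),r\rangle]=1/2+p_i-p_{i+1}.
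\]
The average over $i$ is at least $1/2+2\theta$. Hence $P_j(s)\in\Lambda(y(s))$ for at least a fraction $2\theta$ of the triples $(i,\rho,s)$. So the quality is at least $\theta$ for at least a fraction $\theta$ of the pairs $(i,\rho)$.

Draw $M^4$ random triples $(D,i,\rho)$ with $D$ from the list. Estimate the quality of each on $M^5$ random points, using the oracle, and keep the best. Except with probability $2^{-\Omega(M)}$, some triple has quality at least $\theta$ and all estimates are within $\theta/4$. We thus obtain, for every $j$, a map $\Lambda_j$ of quality at least $1/(4M^2)$. Fix these maps.

(Most points) Choose a uniformly random affine map $\lambda:\F\to\F^k$ and a random $\tau_0\in\F\setminus\{0\}$. Using the oracle, store
\[
P_1(\lambda(\tau)+we_1)\quad(\tau\in\F,\ w<M),\qquad P_j(\lambda(\tau_0)+we_j)\quad(j\leq k,\ w<M^4).
\]
The following procedure attempts to compute $P(z)$ from the stored data. Let $\xi$ be the affine map with $\xi(0)=z$ and $\xi(\tau_0)=\lambda(\tau_0)$. Put
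\[
\ell_j=(\xi_1,\ldots,\xi_{j-1},\lambda_j,\ldots,\lambda_k),\qquad f_{j,w}(\tau)=P_j(\ell_j(\tau)+we_j).
\]
Each $f_{j,w}$ has degree less than $M^4$, and $f_{j,w}(\tau_0)$ is stored. Stage $j$ starts with the tables of $f_{j,0},\ldots,f_{j,M-1}$. For $j=1$ these are stored. For $w=M,\ldots,M^4-1$ in turn, form the set of all points $(\tau,v)$ with
\[
v\in\Lambda_j(f_{j,w-1}(\tau),\ldots,f_{j,w-M}(\tau)).
\]
Apply Section~\ref{sect.sudan} with $E=qM^4$, $\Delta=M^4$ and $I=q/(8M^2)$. This is allowed since $q>128M^{12}$, and it lists at most $16M^6$ polynomials. Take as $f_{j,w}$ the one that has the stored value at $\tau_0$, and give up unless there is exactly one.

Interpolation in $w$ now gives $P_j(\ell_j(\tau)[j\to v])$ for all $\tau,v\in\F$. If $j=k$, then $P(z)$ is the value for $\tau=0$ and $v=z_k$. If $j<k$, then \eqref{eq.fold} gives $P_{j+1}(\ell_j(\tau)[j\to u]+we_{j+1})$ for $0\leq u,w<M$. Interpolating in $u$ and setting $u=\xi_j(\tau)$ yields $f_{j+1,w}(\tau)$. So the next stage can start.

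To bound the error, let $z$ be uniform. For each fixed $\tau_0$, the points $\ell_j(0)$ and $\ell_j(\tau_0)$ are independent and uniform. Thus $\ell_j$ is a uniform affine map, independent of $\tau_0$. Consider step $(j,w)$ when it is run on the true tables. Its list then depends only on $\ell_j$. The points $\ell_j(\tau)+we_j$ are uniform and pairwise independent. So $f_{j,w}$ passes through at least $2I$ points of the set in expectation, and by Chebyshev's inequality it is missing from the list with probability at most $16M^2/q$. Another listed polynomial agrees with it at $\tau_0$ with probability at most $16M^{10}/(q-1)$. There are at most $M^5$ steps. The procedure therefore fails with probability at most $20M^{-5}$. By Markov's inequality, for all but a fraction $200M^{-3}$ of the choices of $(\lambda,\tau_0)$, it fails on at most a fraction $1/(10M^2)$ of the points $z$.

(All points) Fix such a choice. Given any $z$, choose $z'$ at random, run the procedure on $z+uz'$ for $u=1,\ldots,M^2$, and interpolate at $u=0$. The total degree of $P$ is less than $M^2$, so the result is $P(z)$ with probability at least $9/10$. Take the majority over $M$ independent directions $z'$. There are only $q^k=2^{o(M)}$ points, so the same directions work for all $z$, except with probability $2^{-\Omega(M)}$. Output the circuit that performs this computation with the directions and the stored data built in.
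\end{proof}

\subsection{Schemes}
Long computations will be described by short lists of definitions.

\begin{definition}\rm
A {\em scheme} of {\em width} $m$ is a sequence of lines that define functions $B_1,B_2,\ldots$ from $\{0,1\}^m$ to $\{0,1\}$. A line either makes $B_i(z)$ one of the variables $z_1,\ldots,z_m$, or has the form
\[
B_i(z)=1-B_f(\sigma z)B_g(\sigma'z),\qquad f,g<i,
\]
where $\sigma z$ and $\sigma'z$ are $m$-tuples of variables and constants $0,1$. Some lines are marked. The {\em value} of the scheme is the string of the bits $B_i(0,\ldots,0)$ for the marked $i$. Its {\em size} is the length of its description, which is at least the width and the number of lines.
\end{definition}
The value can be computed in time polynomial in the size and $2^m$. We can append any Boolean circuit, applied to earlier functions with substituted arguments, using $O(1)$ lines per gate and no new variables. We can also add dummy variables. The next lemma is the usual reduction of bounded space to quantified Boolean formulas, with variables reused.

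\begin{lemma}\label{lem.space}
Fix a deterministic oracle machine $T$ with read-only input. Let $\Sigma$ be a scheme of width $m$ and size $d$, let $w$ be a string, and let $h\geq m+\log(d+|w|)$. Suppose that for every $z\in\{0,1\}^h$ the machine computes a bit $T(w,z)$ in work space $h$, with the oracle $(i,z')\mapsto B_i(z')$. Then, in time polynomial in $d+|w|+h$, one can extend $\Sigma$ to a scheme of width $O(h)$ that defines $z\mapsto T(w,z)$.
\end{lemma}
\begin{proof}
Encode configurations by $O(h)$ bits, with the query $z'$ in fixed positions. We may assume that there is a single accepting configuration, which is its own successor. Let $E_0(z,u,v)$ say that $v$ is the successor of $u$ on input $(w,z)$. This is a circuit of polynomial size applied to the variables and the functions $B_i(z')$. Put
\[
E_{i+1}(z,u,v)=\exists y\,(E_i(z,u,y)\wedge E_i(z,y,v)),
\]
using the same block of variables $y$ for every $i$. A quantifier over one bit is a disjunction of two substitutions. After $O(h)$ levels, substitute the initial configuration for $u$ and the accepting one for $v$.
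\end{proof}

\subsection{Lists of Estimates}
Let $N$ be a large power of 2 and let $\eta=N^{-7}$. An {\em $N$-list} is a list of at most $N^4$ vectors $(v(n))_{1\leq n<N}$ whose entries are multiples of $\eta$ in $[0,1]$. Distances are taken in the maximum norm over $1\leq n<N$. The list is {\em good} if one of its vectors is within $2\eta$ of $\mu$.

The next lemma follows the method of \cite{ct21}, which combines the layered polynomials of \cite{gkr} with the successive learning of \cite{iw}. As in \cite{crt}, we keep the generators separate and need only one of them to look random.

\begin{lemma}\label{lem.step}
There is a constant $c$ such that the following can be done in time $N^c$.

(i) Construct deterministically a scheme whose value is a good $N$-list.

(ii) Given a scheme $\Sigma$ of width $m$ and size at most $N$, construct deterministically a scheme $\Sigma'$ of width at most $c(m+\log N)$ whose value is an $N$-list.

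(iii) Given $\Sigma$ as in (ii), output its value with probability at least $3/4$, provided that the value of $\Sigma'$ is not good.
\end{lemma}
\begin{proof}
Put $M=N^{a+7}$. For $1\leq n<N$ construct a circuit $D_n$ on $M$ bits that accepts if $U$, with its input tape starting with these bits, halts within $n^a$ steps with an output of length $n$. On a uniform string, $D_n$ accepts with probability $\mu(n)$.

(i) Counting accepted inputs computes $\mu(n)$ in space polynomial in $N$. Round down to multiples of $\eta$ to obtain a good list with one vector. Apply Lemma~\ref{lem.space} to a one-line scheme and a machine that returns the $z$th bit of this list. Substitute each position for $z$ and mark the resulting lines.

(ii) Let $k=\lceil m/\log N\rceil\leq N$, and let $\F$ be the field belonging to $M$. After adding dummy variables, read the arguments of $B_i$ as $k$ digits from $H=\{0,\ldots,N-1\}\subset\F$. On $H^k$ each Boolean variable is a polynomial of degree less than $N$ in one digit. A digit is a linear combination of its bits. Hence each substitution $\sigma$ agrees on $H^k$ with a polynomial map $\hat\sigma:\F^k\to\F^k$ of total degree less than $N$.

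For each line $i$ we define polynomials $Z_{i,0},\ldots,Z_{i,k}$ that agree with $B_i$ on $H^k$. If $B_i$ is a variable, then $Z_{i,0}$ is the polynomial of that variable. Otherwise
\[
Z_{i,0}(s)=1-Z_{f,k}(\hat\sigma s)\,Z_{g,k}(\hat\sigma's).
\]
With $L'_u$ the Lagrange basis for the nodes $H$, put
\[
Z_{i,j}(s)=\sum_{u\in H}L'_u(s_j)\,Z_{i,j-1}(s[j\to u]),\qquad1\leq j\leq k.
\]
Then $Z_{i,k}$ is the unique extension of $B_i$ of degree less than $N$ in each variable. Every $Z_{i,j}$ has degree less than $2kN^2\leq M$ in each variable. There are at most $N(N+1)$ polynomials, with at most $N^4$ generators in all. The $N$-list has one vector for each generator $G$. Its $n$th entry is $\Pr[D_n(G)=1]$, rounded down to a multiple of $\eta$.

It remains to define this list by a narrow scheme. Note that $k\log q=O(m+\log N)$. The value $Z_{i,k}(s)$ is an interpolation sum, over $H^k$, of values of $B_i$. The value $Z_{i,j}(s)$ is an interpolation sum, over $H^j$, of values of $Z_{i,0}$. So each can be computed in space $O(k\log q)$ from the description of $\Sigma$ and an oracle for the $B_i$. The same is then true of a given bit of a given generator on a given seed. By Lemma~\ref{lem.space} we can append this bit, as a function of the bit position, the generator and the seed, in width $O(m+\log N)$. Invalid codes receive the value 0.

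Substitute each of the $M$ bit positions, and append the circuits $D_n$ applied to the resulting functions. This uses no new variables. With these new functions as oracle, counting seeds gives any bit of the $N$-list in space $O(m+\log N)$. Apply Lemma~\ref{lem.space} once more, and mark the bits as in (i).

(iii) If the list is not good, then for each generator $G$ there is an $n$ with $|\Pr[D_n(G)=1]-\mu(n)|>\eta\geq1/M$. So each generator is detected by some $D_n$ or its negation. Apply Lemma~\ref{lem.learn} to the $Z_{i,j}$ in lexicographic order of $(i,j)$. Answer its oracle queries by the defining formulas, using the circuits already learned. The size bound for a learned circuit does not depend on how the queries are answered, so the total time is polynomial in $N$. The probability of any failure is at most $N(N+1)/M\leq1/4$. Output $Z_{i,k}(0,\ldots,0)$ for the marked lines $i$.
\end{proof}

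\begin{lemma}\label{lem.select}
Let $N$ be a large power of 4. For every good $N$-list there is an $n$ with $\sqrt N\leq n<N$ and $\mu(n)\leq4/(n\log n)$ that a fixed probabilistic algorithm, given the list, outputs with probability at least $3/4$ in time polynomial in $N$.
\end{lemma}
\begin{proof}
Join two vectors of the list by an edge if their distance is at most $6\eta$. Fix a vector $v^*$ of the list within $2\eta$ of $\mu$. By sampling, the algorithm obtains an estimate that is within $\eta$ of $\mu$ with probability at least $3/4$. Assume that it is. The algorithm picks a vector of the list within $3\eta$ of the estimate; one exists, namely $v^*$. Any such vector is within $6\eta$ of $v^*$. The algorithm replaces it by the first vector $v$ of its connected component. This $v$ does not depend on the sample, and its distance from $\mu$ is at most $6\eta N^4\leq N^{-2}$.

Output the least $n\in[\sqrt N,N)$ that minimizes $nv(n)$. The sum of $1/n'$ over this interval is at least $(\log N)/3$, so some $n'$ in it has $n'\mu(n')\leq3/\log N$. Therefore $n\mu(n)\leq3/\log N+2/N\leq4/\log n$.
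\end{proof}

\begin{theorem}\label{theo.find}
For every integer $a\geq1$ there are a probabilistic algorithm without input and a constant $C$ such that, for infinitely many $n$, we have $\mu(n)\leq4/(n\log n)$ and the algorithm outputs $n$ within $n^C$ steps with probability at least $1/(C(\log\log n)^4)$.
\end{theorem}
\begin{proof}
Take $c$ from Lemma~\ref{lem.step} and let $\alpha\geq2c$ be a power of 2. For large $j$ put $N_0=2^{2^j}$ and $N_{i+1}=N_i^\alpha$. Let $\Sigma_0$ be given by part (i) of that lemma with $N=N_0$. Let $\Sigma_{i+1}$ be obtained from $\Sigma_i$ by part (ii) with $N=N_{i+1}$. This is legitimate because $\Sigma_i$ has size at most $N_i^c\leq N_{i+1}$. Write the width of $\Sigma_i$ as $u_i\log N_i$. Then $u_{i+1}\leq u_i/2+c$, so eventually $u_i\leq2c+1$.

The algorithm chooses $j\geq1$ and $i\geq0$ with probability $\Omega(j^{-2}(i+1)^{-2})$, by reading self-delimiting codes for them. It constructs $\Sigma_0,\ldots,\Sigma_i$. If $u_i\leq2c+1$, it evaluates $\Sigma_i$ directly. Otherwise it applies Lemma~\ref{lem.step}(iii) to $\Sigma_i$ with $N=N_{i+1}$. It passes the result to Lemma~\ref{lem.select} with $N=N_i$. The time is bounded by a fixed polynomial in $N_i$.

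Fix a large $j$. Let $i$ be least such that $u_i\leq2c+1$ or the value of $\Sigma_{i+1}$ is not good. The value of $\Sigma_i$ is good, by construction if $i=0$ and by minimality otherwise. Having chosen this pair, the algorithm obtains that value with probability at least $3/4$. So with probability at least $1/2$ it outputs the number $n$ of Lemma~\ref{lem.select}. We have $N_i\leq n^2$, and both $j$ and $i+1$ are at most $\log\log N_i\leq\log\log n+1$. This gives the stated time and probability. Since $n\geq\sqrt{N_0}$ and $j$ is arbitrary, there are infinitely many such $n$.
\end{proof}

\section{From Polynomial to Busy Beaver}\label{sect.poly}

\begin{theorem}\label{theo.poly}
(i) For every integer $a\geq1$ there are an integer $a'$ and infinitely many $n$ such that, for all $x$ of length $n$ and all $b\geq0$,
\[
\ld{b+\delta^-(n)}(x)\leq n^a\quad\Longrightarrow\quad\ld{b}(x)\leq n^{a'}.
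\]

(ii) There are a constant $b$ and strings $x_n$ of length $n$ such that, for all large $n$,
\[
BB(n)<\ld{b}(x_n)<\infty\quad\mbox{and}\quad\ld{b+\delta^+(n)}(x_n)=O(n\log n).
\]
\end{theorem}
\begin{proof}
(i) Let $A$ run the algorithm of Theorem~\ref{theo.find} and turn its output $n$ into $(n,n^a,R)$, where $R=\max\{1,\lfloor n\lfloor\log n\rfloor/4\rfloor\}$. For the infinitely many $n$ of that theorem we have $\mu(n)\leq1/R$. The triple appears in time polynomial in $n$, with a probability $\nu$ such that
\[
\log(\nu R)\geq\log n+\log\log n-4\log\log\log n-O(1).
\]
The excess of this bound over $\delta^-(n)$ tends to infinity. So Lemma~\ref{lem.rare} applies with $\delta=\delta^-(n)$ when $n$ is large, and its bound $d'$ is polynomial in $n$.

(ii) Let $v$ be the binary numeral of $n$, let $v'$ be that of $|v|$, and let $v''$ be that of $|v'|$. Repeat the proof of Theorem~\ref{theo.series}(ii) with the code $w_n=1^{|v''|}0v''v'v$, of length $\delta^+(n)+O(1)$. With a binary counter, $T$ copies $n$ bits in $O(n)$ steps. So $U$ needs $O(n\log n)$ steps.
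\end{proof}

\begin{corollary}\label{cor.stretch}\rm
For every integer $a\geq2$ there are an $a'$ and infinitely many $n$ such that every string $x$ of length $n$ satisfies $n^a<\ld{b}(x)\leq n^{a'}$ for at least $\delta^-(n)$ consecutive values of $b$.
\end{corollary}
\begin{proof}
Take a large $n$ from the proof of part (i). Since $x$ can be copied in $O(n\log n)$ steps, there is a least $b_0$ with $\ld{b_0}(x)\leq n^a$. The last assertion of Lemma~\ref{lem.rare} gives $b_0>\delta^-(n)$. The values $b_0-\delta^-(n),\ldots,b_0-1$ are as required.
\end{proof}

\begin{remark}
Theorems~\ref{theo.series} and \ref{theo.poly} also hold for version 1 of logical depth. Parts (i) follow directly from \eqref{eq.boost}. For parts (ii), the proof of Lemma~\ref{lem.deep} gives $n<K(x_n)\leq n+O(1)$, so $Q(x_n)=\Theta(2^{-n})$. Hence $Q^{BB(n)}(x_n)/Q(x_n)$ tends to 0, while the copying program alone contributes a fraction $\Omega(2^{-\delta(n)})$ of $Q(x_n)$.
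\end{remark}

\section{Conclusion}
A steep fall in logical depth cannot be arranged at every length. For a computable increment $\delta$ of the significance, a fall from eventually above all computable functions to a computable bound is possible at all large lengths exactly when $\sum2^{-\delta(n)}$ converges. In that case the fall can start above the Busy Beaver function. When the lower depth is polynomial, the change from a polynomial to a Busy Beaver fall takes place at $\log n+\log\log n\pm O(\log\log\log n)$ bits. We leave open whether, for every efficiently computable $\delta$, divergence of the series already yields a polynomial bound.

\end{document}
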